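# Polynomial Square-Root Regret under Partial Observability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study average-reward reinforcement learning from a single trajectory in environments of finite predictive rank, such as finite POMDPs. Existing polynomial $\sqrt n$ regret bounds require the law of one observation to determine the law of the hidden state. When several observations are needed, the best polynomial bounds are of order $n^{2/3}$, even with resets. We give an algorithm with expected regret at most $\Gamma(dAO)^c\sqrt n+\Lambda^c$. Here $\Gamma$ bounds the bias span, $d$ is the rank, $A$ and $O$ are the numbers of actions and observations, and $c$ is a large absolute constant. The conditioning of the model and the mixing time of random play enter only through $\Lambda$, and the algorithm knows none of $\Gamma,d,\Lambda$. The dependence on $n$ is optimal, with no logarithmic factor. We also prove that the additive term must grow polynomially with the conditioning, even when all other parameters are constant.

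## 1 Introduction

A learner acts for $n$ steps in an unknown system whose state it never sees and cannot reset. Its regret is measured against the best history-dependent policy. We ask when this regret can be of order $\sqrt n$ with constants polynomial in the parameters of the system.

For partially observable Markov decision processes (POMDPs), the known positive answers need an emission matrix of full column rank (Liu et al., 2022; Russo et al., 2025a,b). This excludes every *overcomplete* model, that is, every model with more states than observations. Overcomplete POMDPs and predictive state representations can be learned from polynomially many episodes when they are well conditioned (Liu et al., 2022; Zhan et al., 2023). However, the learner must play informative and possibly costly action sequences, which leads to regret $n^{2/3}$. Chen et al. (2023) proved that this exponent is necessary for polynomial bounds under the multi-step revealing condition alone.

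We show that the $n^{2/3}$ regime is transient. It ends after a time polynomial in the quantities that govern spectral learning. From then on the regret is of order $\sqrt n$, with a polynomial constant that involves no observability parameter (Sect. 4.1). The transient itself cannot be avoided (Sect. 4.2).

The difficulty comes from long episodes. Restarting a policy costs a constant, so episodes must last more than $\sqrt n$ steps. The value of such an episode is a polynomial of enormous degree in the model parameters. Our key observation is that this degree can be made constant. Once all plausible models agree closely on experiments of length $\ell$, we can multiply $\ell$ by a power of $n$ while the degree needed for approximation only doubles. After eleven such extensions, the choice among all policies is a linear bandit problem of polynomial dimension. The experiments are cheap because each is abandoned as soon as its reward falls too far behind (Sect. 3).

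Several ingredients are borrowed. Approximate resets by random play are due to Even-Dar et al. (2005). Paying the transient once per episode, and the martingale in Lemma 2, follow the treatment of correlated rewards by Azar et al. (2014), who also delay each refinement until the current estimate is accurate. Progressively longer experiments are used in quantum phase estimation (Kimmel et al., 2015). The last stage combines barycentric spanners (Awerbuch and Kleinberg, 2008) with elimination under misspecified features (Lattimore et al., 2020).

## 2 Preliminaries

**The learning problem.** Let $\mathcal A$ and $\mathcal O$ be finite sets of sizes $A$ and $O$, with $AO\ge2$. A *letter* is a pair in $Z=\mathcal A\times\mathcal O$ and carries a known reward in $[0,1]$. For a word $w\in Z^*$, we write $|w|$ for its length, $r(w)$ for its total reward and $w_{\le t}$ for its prefix of length $t$.

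A *process* is a function $f:Z^*\to[0,1]$ such that
$$f(\emptyset)=1,\qquad \sum_o f(w(a,o))=f(w)\quad\text{for all }w,a.$$
Thus $f(w)$ is the probability of seeing the observations of $w$ when its actions are played. After a history $h$, the process becomes $(f|h)(w)=f(hw)/f(h)$. An *environment* is a convex set $\mathcal B$ of processes, closed under conditioning, together with an initial process in $\mathcal B$. In a POMDP, $\mathcal B$ consists of the processes generated from all beliefs.

A *plan* $\pi$ of depth $\ell$ is a deterministic rule which, given the word seen so far, either chooses an action or stops. It must stop within $\ell$ steps. Let $W(\pi)$ be its set of terminal words, and for a function $U$ on words put
$$\|U\|_\ell=\max_{\pi\text{ of depth }\ell}\ \sum_{w\in W(\pi)}|U(w)|.$$
For a matrix, $|\cdot|$ is the sum of the absolute values of the entries. This norm is submultiplicative.

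Let $V_n(f)$ be the largest expected reward obtainable in $n$ steps from $f$.

**Assumption 1 (Bounded span).** There are $\rho^*$ and $\Gamma\ge1$ such that $|V_n(f)-n\rho^*|\le\Gamma$ for all $f\in\mathcal B$ and $n\ge0$.

The regret is $R_n=n\rho^*-\sum_{t\le n}r_t$. Playing one uniformly random action and ignoring the result turns $f$ into $(Qf)(w)=A^{-1}\sum_zf(zw)$. Let $\bar Q=(I+Q)/2$.

**Assumption 2 (Random play forgets).** There are $f^*\in\mathcal B$ and $\tau\ge1$ such that $\|\bar Q^Lf-f^*\|_\ell\le2\cdot2^{-\lfloor L/\tau\rfloor}$ for all $f\in\mathcal B$ and all $L,\ell$.

**Assumption 3 (Finite rank).** The Hankel matrix $(f^*(uv))_{u,v\in Z^*}$ has finite rank $d$.

Fix $m$ such that the block indexed by words of length at most $m$ has rank $d$. One can always take $m=d-1$ (Carlyle and Paz, 1971). Let $\sigma>0$ be the $d$-th singular value of this block, and set
$$\Lambda=\max\{\Gamma,\ \tau,\ (AO)^{m+1},\ 1/\sigma\}.$$

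**Relationship to other models.** Assumption 3 defines a predictive state representation (Littman et al., 2002), and $\sigma$ is the usual parameter of spectral learning (Hsu et al., 2012). Revealing conditions require the directions of the state space to be visible in the future. The parameter $\sigma$ also measures how well they can be reached from the past. Assumption 2 concerns random play only. Other policies need not mix, and the filter need not forget its initial condition.

**The operator representation.** Fix words $u_1,\dots,u_d,v_1,\dots,v_d$, and let $u_0=v_0=\emptyset$. Consider a process $f$ of rank $d$ whose *core* $(f(u_iv_{i'}))_{1\le i,i'\le d}$ is invertible. Let $G_f$ be the inverse of the core, padded with a zero row and column at index $0$. Define
$$F_f(w)=\big(f(u_iwv_{i'})\big)_{0\le i,i'\le d},\qquad X_f(w)=F_f(w)G_f.$$
A rank-$d$ matrix factors through any invertible $d\times d$ submatrix, so $F_f(ww')=F_f(w)G_fF_f(w')$. Hence
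$$X_f(ww')=X_f(w)X_f(w'),\qquad F_f(w)=X_f(w)F_f(\emptyset).\tag{1}$$
We collect the entries of $F_f(\emptyset)$, $X_f(\emptyset)$ and $X_f(z)$, $z\in Z$, in a vector $\theta(f)\in\mathbb R^p$. We put
$$p=(d+1)^2(AO+2),\qquad q=\binom{p+8193}{p}\le(p+1)^{8193},$$
so that $q$ is the dimension of the space of polynomials on $\mathbb R^p$ of degree at most $8193$.

## 3 The Guarded Horizon Extension algorithm

**The general structure.** Guarded Horizon Extension (GHE) runs in epochs of lengths $\bar n=1,2,4,\dots$ and starts afresh in each. An epoch uses the constants
$$N=\lceil\bar n^{1/21}\rceil,\quad\lambda=N^{1/100},\quad H=N^{11},\quad J=N^{10},$$
$$B=\lambda^2\sqrt H,\quad L=\lceil\lambda^2\rceil,\quad\omega=\lambda^{-5}N^{-1},\quad\xi=\lambda^{-5}\omega^2.$$
An epoch is a sequence of *trials*. Each trial starts with a *reset*, which plays $1+\mathrm{Binomial}(L,1/2)$ uniformly random actions and ignores the results. The epoch is cut off after $\bar n$ steps. If an instruction cannot be carried out, GHE plays a fixed action until the epoch ends.

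**Guards and tests.** The *guard* at level $g$ is
$$\mathcal G(g)=\{w:\ r(w')\ge g|w'|-13B\text{ for every contiguous subword }w'\text{ of }w\}.$$
It is closed under taking contiguous subwords, and it shrinks as $g$ grows. We write $\|U\|_{\ell,g}=\|U\,\mathbb I_{\mathcal G(g)}\|_\ell$.

An *$(\ell,g)$-test* $x$ consists of indices $i,i'\in\{0,\dots,d\}$, a plan $\pi$ of depth $\ell$, and weights $\varphi:W(\pi)\to[-1,1]$ that vanish outside $\mathcal G(g)$. Its value is
$$x(f)=\sum_{w\in W(\pi)}\varphi(w)f(u_iwv_{i'}).$$
After its reset, a trial of $x$ plays the actions of $u_i$, runs $\pi$, and then plays the actions of $v_{i'}$. It is abandoned as soon as the word $w$ generated by $\pi$ leaves $\mathcal G(g)$. It outputs $\varphi(w)$ if it is completed and the observations match those of $u_i$ and $v_{i'}$. Otherwise it outputs $0$. Started from $f$, its mean output is $x(f)$.

**Estimating many tests at once.** The routine $\mathrm{Estimate}(\mathcal X,\Theta,\nu)$ receives a finite family $\mathcal X$ of tests, a set $\Theta$ of models and an integer $\nu$.

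1. For each $x\in\mathcal X$, choose a polynomial $P_x$ of degree at most $8193$ such that $|P_x(\theta(f))-x(f)|\le\omega^5$ for all $f\in\Theta$.
2. Choose $x_1,\dots,x_q\in\mathcal X$, with repetitions allowed, such that every $P_x$ equals $\sum_kc_{x,k}P_{x_k}$ with $|c_{x,k}|\le1$. By Cramer's rule, a basis of maximal volume among the $P_x$ has this property.
3. Run $\nu$ trials of each $x_k$, obtaining means $\bar x_k$. Return $\hat x=\sum_kc_{x,k}\bar x_k$ for every $x\in\mathcal X$.

If $f^*\in\Theta$, then
$$\max_{x\in\mathcal X}|\hat x-x(f^*)|\le\sum_{k=1}^q|\bar x_k-x_k(f^*)|+(q+1)\omega^5.\tag{2}$$

**Algorithm 1: one epoch of GHE.**

*Stage 1 (basis).* For all words $u,v$ of length at most $\log_{AO}\lambda$, estimate $f^*(uv)$ from $\lceil\lambda^7\rceil$ trials. Choose a largest square submatrix of the estimates whose inverse has norm at most $2\lambda$. Use its size as $d$, and its rows and columns as the words $u_i,v_i$. Let $\Theta_{-1}$ be the set of rank-$d$ processes with invertible core and $|G_f|\le4\lambda$. Set $g_0=0$.

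*Stage 2 (extension).* For $j=0,\dots,11$, with $\ell_j=N^j$:

1. Let $\mathcal X_j$ be the family of $(\ell_j,g_j)$-tests with weights in $\{-1,0,1\}$. Call $\mathrm{Estimate}(\mathcal X_j,\Theta_{j-1},\lceil\lambda^3/\xi^2\rceil)$.
2. Set $\Theta_j=\{f\in\Theta_{j-1}:|x(f)-\hat x|\le\xi\text{ for all }x\in\mathcal X_j\}$ and pick $f_j\in\Theta_j$.
3. Let $y_j$ be the largest $y$ such that, under $f_j$, some plan of exactly $\ell_j$ steps gives probability at least $1/2$ to $\{w\in\mathcal G(g_j):r(w)\ge y\ell_j\}$.
4. Set $\gamma_j=y_j-2\lambda^2/\sqrt{\ell_j}$ and $g_{j+1}=\max\{g_j,\gamma_j\}$.

*Stage 3 (elimination).* Let $\gamma=\gamma_{11}$. An *arm* is an $H$-step plan, stopped early at the first $t$ with $|r(w_{\le t})-\gamma t|>4B$. Let $T$ be its duration and $Y=r(w)-\gamma T$ its payoff. Write $\widehat{\mathbb E}_\pi$ for expectation under $f_{11}$, and set
$$\hat y=\max_\pi\widehat{\mathbb E}_\pi Y,\qquad\Pi_0=\{\pi:\widehat{\mathbb E}_\pi Y\ge\hat y-20B\xi\},\qquad s^4=H^2+\max_{\pi\in\Pi_0}\widehat{\mathbb E}_\pi(Y-\hat y)^4.$$
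Regard each arm as a test with $i=i'=0$ and weights $Y/(5B)$. For phases $i=0,1,\dots$:

1. Call $\mathrm{Estimate}(\Pi_i,\Theta_{11},2^i)$ and multiply the results by $5B$ to obtain estimates $\hat Y_i(\pi)$.
2. Set $\beta_i=qsJ^{1/4}2^{-3i/4}$ and $\Pi_{i+1}=\{\pi\in\Pi_i:\hat Y_i(\pi)\ge\max_{\Pi_i}\hat Y_i-2\beta_i\}$.

## 4 Theoretical Analysis

The proofs of the results in this section are in the appendices.

### 4.1 Regret Analysis

We first explain why the polynomials required by Estimate exist.

**Definition 1 (Regularity).** A set $\Theta\subseteq\Theta_{-1}$ is *$(\ell,g,k)$-regular* if, for every integer $i\ge1$, there is a polynomial map $P$ of degree at most $ik$, from $\mathbb R^p$ to matrix-valued functions on words, such that
$$\|X_f-P(\theta(f))\|_{\ell,g}\le\omega^{i+1}\qquad\text{for all }f\in\Theta.$$

**Lemma 1 (Extension).** Let $\lambda\ge\max\{192,(d+1)^2\}$. Suppose that $\Theta$ is $(\ell,g,k)$-regular and that $\|X_f-X_{f'}\|_{\ell,g}\le\omega^2$ for all $f,f'\in\Theta$. Then $\Theta$ is $(N\ell,g,2k)$-regular.

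Multiplying $N$ blocks exactly would multiply the degree by $N$. The lemma replaces this factor by $2$.

**Theorem 1 (Regret bound of GHE).** There is an absolute constant $C$ such that, under Assumptions 1–3, for every $n$,
$$\mathbb E R_n\le C\,\Gamma q^2\sqrt n+(C\Lambda^5q)^{2100}.$$
In particular, $\mathbb ER_n\le\Gamma(dAO)^c\sqrt n+\Lambda^c$ for an absolute constant $c$.

**Remark (the bound).** Bernoulli bandits satisfy the assumptions with $d=\Gamma=\tau=\sigma=1$ and $m=0$, and they force regret $\Omega(\sqrt n)$ (Auer et al., 2002). The minimax regret over environments with bounded $\Lambda$ is therefore $\Theta(\sqrt n)$. The exponents in the theorem are large and have not been optimized. What matters here is that they do not depend on the environment.

### 4.2 Lower Bound

Since $\sigma$ is absent from the leading term, one might hope to remove it altogether. This is impossible, even if arbitrary dependence on all other parameters is allowed.

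**Theorem 2 (Conditioning is necessary).** For every integer $k\ge1$ there are $b_k,c_k>0$ with the following property. For every algorithm and all sufficiently large $n$, some environment with
$$O=2,\quad A=4k+2,\quad d\le2k+2,\quad m=2k+1,\quad\Gamma=1,\quad\tau=2A,\quad\sigma\ge n^{-b_k}$$
has $\mathbb ER_n\ge c_k\,n^{(k+1)/(k+2)}$.

**Remark (the additive term).** Fix all parameters except $\sigma$ as in the case $k=1$. Any bound $C'\sqrt n+\psi(1/\sigma)$, with $\psi$ nondecreasing, then requires $\psi$ to grow at least like a positive power. Letting $k$ grow shows that, without conditioning, no regret exponent below $1$ is valid for all ranks.

### 4.3 Complexity

**Computation.** GHE searches over sets of processes and over all plans. Theorem 1 is a statistical result, and we make no claim of computational efficiency.

**Number of policies.** Stages 2 and 3 execute only $O(q\log\bar n)$ distinct plans in an epoch. The number of arms they compare is doubly exponential in $H$.

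## 5 Application to POMDPs

Consider a POMDP with $S$ hidden states, an unknown kernel $P(o,s'\mid s,a)$, and rewards determined by the action and the observation.

**Corollary 1.** Suppose that the hidden chain under uniformly random actions has a single recurrent class, as it does in every communicating POMDP. Suppose also that the average-reward optimality equation on beliefs has a solution of span at most $\Gamma$, where $\Gamma\ge1$. Then GHE satisfies
$$\mathbb ER_n\le\Gamma(SAO)^c\sqrt n+\Lambda^c\qquad\text{for all }n.$$

*Proof.* Iterating the optimality equation gives Assumption 1. Some power $\tau$ of the lazy hidden chain contracts total variation by $1/2$. The distance $\|\cdot\|_\ell$ between two processes is at most the $\ell_1$ distance between their beliefs, which gives Assumption 2. The Hankel matrix factors through $\mathbb R^S$, so $d\le S$. ∎

No condition is placed on the emissions. The entire bound is polynomial in $S,A,O$ whenever $\Gamma$, $\tau$, $(AO)^m$ and $1/\sigma$ are, and this allows $S$ to be much larger than $O$.

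**Prior regret bounds for POMDPs.** In the average-reward setting, Azizzadenesheli et al. (2016) obtain $\tilde O(\sqrt n)$ regret against memoryless policies. Against the optimal policy, Xiong et al. (2022) obtain $\tilde O(n^{2/3})$ for positive, invertible transition matrices and full-rank emissions. Their model also permits unobserved rewards, which ours does not. Russo et al. reach $\tilde O(\sqrt n)$, first with known emissions (2025a) and then with unknown ones (2025b), again under positivity and full-rank conditions. None of these results covers $S>O$.

In the episodic setting, the algorithm of Liu et al. (2022) for overcomplete models gives regret of order $n^{2/3}$. The matching lower bound of Chen et al. (2023) is consistent with Corollary 1. Their hard instances change with $n$ and contain a state whose probability of being reached tends to zero.

## 6 Discussion and Future Work

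We have shown that polynomial $\sqrt n$ regret does not require the state to be identifiable from one observation. Good conditioning of the Hankel matrix suffices, and its price is additive.

Three questions remain. The first is the true degree of the leading polynomial, which is presumably far below ours. The second is whether a planning oracle makes the bound attainable efficiently. The third is whether $\tau$ and $\sigma$, which refer to random play, can be replaced by quantities that refer to the best exploration policy.

## Appendix A. Proof of Lemma 1

For $f\in\Theta_{-1}$ and any plan $\pi$,
$$\sum_{w\in W(\pi)}f(u_iwv_{i'})\le\sum_{w\in W(\pi)}f(u_iw)=f(u_i)\le1.$$
Hence, at every depth $\ell$,
$$\|F_f\|_\ell\le(d+1)^2\le\lambda,\qquad\|X_f\|_\ell\le K:=4\lambda^2.\tag{3}$$

Cut a word of length at most $\ell+\ell'$ as $w=w'w''$ with $|w'|=\min\{|w|,\ell\}$, and define $(U\otimes U')(w)=U(w')U'(w'')$. This product is associative, and
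$$\|U\otimes U'\|_{\ell+\ell',g}\le\|U\|_{\ell,g}\,\|U'\|_{\ell',g}.\tag{4}$$
Indeed, both parts of a guarded word are guarded. The part $w'$ ranges over the terminal words of the truncated plan. For fixed $w'$, the part $w''$ ranges over the terminal words of the continuation plan, which may stop immediately.

Fix $f_0\in\Theta$ and let $P_0=X_{f_0}$, a constant polynomial. For $i\ge1$, regularity provides $P_i$ of degree at most $2ik$ and error at most $\omega^{2i+1}$. Put $\Delta_0=P_0$ and $\Delta_i=P_i-P_{i-1}$. Then $X_f=\sum_{i\ge0}\Delta_i(\theta(f))$ on guarded words of length at most $\ell$.

Let $\delta_i=\sup_{f\in\Theta}\|\Delta_i(\theta(f))\|_{\ell,g}$. The diameter assumption gives $\delta_1\le2\omega^2$, and $\delta_i\le2\omega^{2i-1}$ for $i\ge2$. Therefore
$$\sum_{i\ge1}\omega^{-i}\delta_i\le6\omega.$$

By (1), $X_f$ at depth $N\ell$ is the $N$-fold product of $X_f$ at depth $\ell$. Expand it into terms $\Delta_{i_1}\otimes\dots\otimes\Delta_{i_N}$, and call $i_1+\dots+i_N$ the *weight* of a term.

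A term with $h$ nonzero indices has at most $h+1$ maximal runs of $\Delta_0$. By (1), each run is $X_{f_0}$ at a greater depth, so by (3) its norm is at most $K$, whatever its length. By (4), the term has norm at most $K^{h+1}\prod_{t:i_t\ge1}\delta_{i_t}$. Summing over all terms of positive weight,
$$\sum\omega^{-\text{weight}}\,\|\text{term}\|_{N\ell,g}\le K\big((1+6K\omega)^N-1\big)\le12NK^2\omega=\frac{192}\lambda\le1.$$
The terms of weight greater than $i$ thus have total norm at most $\omega^{i+1}$. The remaining terms form a polynomial of degree at most $2ik$. ∎

## Appendix B. Proof of Theorem 1

We write $\lesssim$ for inequality up to an absolute constant. Until Step 7 we fix an epoch with
$$\lambda\ge\lambda_0:=\max\{C_0,\Lambda^5,q\},$$
where $C_0$ is a sufficiently large absolute constant and $q$ is computed from the true rank. Note that $d\le2(AO)^m\le\Lambda$ and $\bar n\le HJ=\lambda^{2100}$. In particular, any fixed polynomial in $\lambda$ times $e^{-\lambda/128}$ is at most $1/(HJ)$.

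**Lemma 2.** Run a plan of exactly $\ell$ steps from $f^*$. For $t\le\ell$,
$$r(w_{\le t})-\rho^*t=M_t-I_t+\eta_t,$$
where $M$ is a martingale with $M_0=0$ and increments bounded by $3\Gamma$, the process $I$ is nonnegative, and $|\eta_t|\le2\Gamma$. For an optimal plan, $I=0$. With probability at least $1-1/H$,
$$\max_{t\le\ell}|M_t+\eta_t|\le\lambda^2\sqrt\ell.$$

*Proof.* By dynamic programming, $\Phi_t=r(w_{\le t})+V_{\ell-t}(f^*|w_{\le t})$ is a supermartingale, and it is a martingale for an optimal plan. Let $\Phi_t-\Phi_0=M_t-I_t$ be its Doob decomposition. By Assumption 1, $\Phi_t-\Phi_0$ is within $2\Gamma$ of $r(w_{\le t})-\rho^*t$. Given the past, $\Phi_t$ lies in an interval of length $1+2\Gamma\le3\Gamma$. Finally, $2\Gamma\le\lambda^2/2$, and the maximal Azuma inequality gives
$$\mathbb P\Big(\max_t|M_t|>\lambda^2\sqrt\ell/2\Big)\le2e^{-\lambda^4/(72\Gamma^2)}\le1/H.\qquad∎$$

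**Step 1: Ideal resets.** Condition on everything that precedes a trial, and let $f$ be the current process. After the reset, whose letters are ignored, the process is $\bar Q^LQf$. By Assumption 2, the rest of the trial has a law within total variation $2^{-\lfloor\lambda\rfloor}$ of its law under $f^*$.

At most $\bar n$ trials start in the epoch. Coupling them one at a time, the epoch coincides with an *ideal run* except with probability $1/\bar n$. In the ideal run, each trial has exactly its law under $f^*$, conditionally on everything before its reset. The replacement changes the expected regret by $O(1)$. We analyze the ideal run, and imagine it continued beyond the end of the epoch.

**Step 2: The basis.** Write $\mathsf H$ for the Hankel block on words of length at most $m$. It has at most $\Lambda$ rows and columns. Let $\mathsf F$ be a $d\times d$ submatrix of maximal absolute determinant. By Cramer's rule, $\mathsf H=\mathsf C\mathsf F\mathsf C'$, where $\mathsf C$ and $\mathsf C'$ have entries in $[-1,1]$. Hence $\sigma\le d\Lambda\,\sigma_{\min}(\mathsf F)$, and
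$$|\mathsf F^{-1}|\le d^{3/2}/\sigma_{\min}(\mathsf F)\le\Lambda^5\le\lambda.$$

Stage 1 uses at most $2\lambda$ words, including all words of length at most $m$. By Hoeffding's inequality, all its estimates are within $1/(16\lambda^3)$ of the truth, except with probability $8\lambda^2e^{-\lambda/128}$. On this event, the error in every submatrix has norm at most $1/(4\lambda)$.

By the Neumann series, the estimate of $\mathsf F$ then has an inverse of norm at most $2\lambda$. Conversely, if an estimated submatrix has an inverse of norm at most $2\lambda$, then the true submatrix has an inverse of norm at most $4\lambda$. So Stage 1 finds the true rank, and $f^*\in\Theta_{-1}$.

**Step 3: Extending the horizon.** Except with probability $24\lambda e^{-\lambda/8}$, each of the $12q$ empirical means of Stage 2 is within $\xi/(2\lambda)$ of its expectation. Assume this event and that of Step 2. We prove by induction that, at the start of level $j$,
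$$f^*\in\Theta_{j-1},\qquad g_j\le\rho^*,\qquad\Theta_{j-1}\text{ is }(\ell_j,g_j,2^j)\text{-regular}.\tag{5}$$
For $j=0$ this holds because the entries of $X_f(\emptyset)$ and $X_f(z)$ are coordinates of $\theta(f)$.

*The polynomials exist.* Take $i=4$ in Definition 1. We have $F_f(w)=X_f(w)F_f(\emptyset)$, and the entries of $F_f(\emptyset)$ are coordinates of $\theta(f)$ lying in $[0,1]$. So on $\Theta_{j-1}$, every $(\ell_j,g_j)$-test is within $\omega^5$ of a polynomial of degree at most $4\cdot2^j+1\le8193$.

*The models agree.* Since $q\le\lambda$ and $(q+1)\omega^5\le\xi/2$, inequality (2) gives $f^*\in\Theta_j$. For $f,f'\in\Theta_j$,
$$|x(f)-x(f')|\le2\xi\qquad\text{for every }(\ell_j,g_j)\text{-test }x.\tag{6}$$
This holds by definition for weights in $\{-1,0,1\}$, and by convexity for all weights. Choosing signs entry by entry gives $\|F_f-F_{f'}\|_{\ell_j,g_j}\le2\lambda\xi$. The plan that stops immediately gives the same bound for $|F_f(\emptyset)-F_{f'}(\emptyset)|$, so $|G_f-G_{f'}|\le(4\lambda)^2\cdot2\lambda\xi$. With (3),
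$$\|X_f-X_{f'}\|_{\ell_j,g_j}\le2\lambda\xi\cdot4\lambda+\lambda\cdot32\lambda^3\xi\le\omega^2.$$
By Lemma 1, $\Theta_j$ is $(\ell_{j+1},g_j,2^{j+1})$-regular. Raising $g_j$ to $g_{j+1}$ preserves regularity.

*The gain is located.* Put $b=\lambda^2\sqrt{\ell_j}\le B$. By Lemma 2, the optimal $\ell_j$-step plan satisfies $\max_t|r(w_{\le t})-\rho^*t|\le b$ with probability at least $1-1/H$. Such words lie in $\mathcal G(g_j)$, because $g_j\le\rho^*$. The same lemma shows that every $\ell_j$-step plan has $r(w)>\rho^*\ell_j+b$ with probability at most $1/H$.

By (6), the probabilities of guarded events under $f_j$ and $f^*$ differ by at most $2\xi$. Hence $|y_j-\rho^*|\le b/\ell_j$, which gives
$$\lambda^2/\sqrt{\ell_j}\le\rho^*-\gamma_j\le3\lambda^2/\sqrt{\ell_j}.\tag{7}$$
In particular $g_{j+1}\le\rho^*$, and the induction is complete.

**Step 4: Regret of the first two stages.** Stage 1 takes $\lesssim\lambda^{11}$ steps. In a trial at level $j$, the reset, prefix and suffix take $\lesssim\lambda^2$ steps. Because of the guard, the regret of the middle part never exceeds $\ell_j(\rho^*-g_j)+13B+1$. For $j\ge1$, inequality (7) gives
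$$\ell_j(\rho^*-g_j)\le3\lambda^2N^{(j+1)/2}\le3\lambda^2N^6,$$
and for $j=0$ the left side is at most $1$. Also $B\le\lambda^2N^6$.

Stage 2 has $\lesssim q\lambda^3/\xi^2\le\lambda^{34}N^4$ trials. So at every time during the first two stages, the regret is
$$\lesssim\lambda^{36}N^{10}\le\sqrt{HJ}.\tag{8}$$

**Step 5: The arms in $\Pi_0$ are long and have light tails.** Condition on the first two stages, and write $\mathbb E_\pi$ for expectation under $f^*$. By (7),
$$B\le H(\rho^*-\gamma)\le3B.$$
Every prefix of an arm's word satisfies $|r(w_{\le t})-\gamma t|\le4B+2\le5B$. So each contiguous subword $w'$ satisfies
$$-13B\le r(w')-\rho^*|w'|\le10B.\tag{9}$$
Thus arms never leave $\mathcal G(g_{11})$. They are $(H,g_{11})$-tests, so their polynomials exist and (6) applies to them.

Define the loss $D=H(\rho^*-\gamma)-Y$. Then $|D|\le8B$, and the regret $\rho^*T-r(w)$ of an arm is at most $D$. Lemma 2, applied to the unstopped plan, gives
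$$D=\Psi-M_T-\eta_T,\qquad\Psi:=(H-T)(\rho^*-\gamma)+I_T\ge0.\tag{10}$$
In particular $\mathbb E_\pi D\ge-2\Gamma$ for every arm.

By Lemma 2, the optimal $H$-step plan is stopped early with probability at most $1/H$. Stopping changes its payoff by at most $2H$. Therefore
$$\min_\pi\mathbb E_\pi D\le H\rho^*-V_H(f^*)+2\le3\Gamma.\tag{11}$$

By (6), $|\widehat{\mathbb E}_\pi Y-\mathbb E_\pi Y|\le10B\xi$. So $\Pi_0$ contains a best arm, and the expected payoff of every $\pi\in\Pi_0$ is within $40B\xi$ of the best. For these arms, (10) and (11) give
$$\mathbb E_\pi\Psi\le\zeta:=5\Gamma+40B\xi\le\lambda^{-6}\sqrt H.$$
Since $\Psi\ge(H-T)B/H$, it follows that
$$\mathbb E_\pi T\ge H/2.\tag{12}$$

Next, $|D|\le\min\{\Psi,8B\}+|M_T|+2\Gamma$. We have
$$\mathbb E_\pi\min\{\Psi,8B\}^4\le(8B)^3\zeta\le512H^2,$$
and Azuma's inequality gives $\mathbb E_\pi M_T^4\lesssim\Gamma^4H^2$. Hence $\mathbb E_\pi D^4\lesssim\Gamma^4H^2$.

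The variable $Y-\hat y$ differs from $-D$ by a constant of absolute value at most $3\Gamma+10B\xi\le\sqrt H$. By (6), its fourth moments under $f_{11}$ and $f^*$ differ by at most $2\xi(10B)^4\le H^2$. We conclude that
$$\max_{\pi\in\Pi_0}\mathbb E_\pi(Y-\hat y)^4\le s^4,\qquad\sqrt H\le s\lesssim\Gamma\sqrt H.\tag{13}$$

**Step 6: Regret of the elimination stage.** The *gap* of an arm is the best expected payoff minus its own. We first bound the expected sum of the gaps over the first $4J$ trials of Stage 3. These trials belong to phases with $2^i\le4J$.

Let $e_i=\max_{\pi\in\Pi_i}|\hat Y_i(\pi)-\mathbb E_\pi Y|$. By (13), the mean of $2^i$ independent payoffs has fourth central moment $\lesssim s^42^{-2i}$. Also $B\omega^5\le s/\sqrt J$. Inequality (2) and Minkowski's inequality give
$$(\mathbb Ee_i^4)^{1/4}\lesssim qs\,2^{-i/2}\qquad\text{whenever }2^i\le4J.$$

If $e_i\le\beta_i$, a best arm of $\Pi_i$ survives. In all cases the arm with the largest estimate survives. So from $\Pi_i$ to $\Pi_{i+1}$, the best available expected payoff drops by at most
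$$2e_i\,\mathbb I\{e_i>\beta_i\}\le2e_i^4/\beta_i^3.$$
Moreover, every arm of $\Pi_{i+1}$ is within $2(\beta_i+e_i)$ of the best arm of $\Pi_i$. Phase $0$ has $q$ trials with gaps at most $40B\xi\le s$, and phase $i+1$ has $q2^{i+1}$ trials. The expected sum of the gaps is therefore
$$\lesssim qs+\sum_{2^i\le4J}\Big(J\,\frac{\mathbb Ee_i^4}{\beta_i^3}+q2^i(\beta_i+\mathbb Ee_i)\Big)\lesssim q^2s\sum_{2^i\le4J}\big(J^{1/4}2^{i/4}+2^{i/2}\big)\lesssim q^2s\sqrt J.\tag{14}$$

Now fix a time $t\le\bar n$ in the epoch. By (12) and the Azuma–Hoeffding inequality, the first $4J$ trials last at least $HJ\ge\bar n$ steps, except with probability $e^{-J/2}$. The exceptional event contributes $O(1)$ to the bound.

Outside it, the regret of Stage 3 up to time $t$ is at most
$$10B+\sum_{k\le4J}\mathbb I\{\text{trial }k\text{ starts by time }t\}\,(L+1+D_k).$$
The term $10B$ accounts for an unfinished trial, by (9). Each indicator is determined before the reset of its trial. By (11), the conditional mean of $D_k$ is at most $3\Gamma$ plus the gap of the arm played. This upper bound is nonnegative, so we may then drop the indicators. By (13) and (14), the expected regret of Stage 3 up to time $t$ is
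$$\lesssim B+J\lambda^2+q^2s\sqrt J\lesssim\Gamma q^2\sqrt{HJ}.\tag{15}$$

**Step 7: Summing over epochs.** The failure events of Steps 2 and 3 contribute $O(1)$. Since $N\le2\bar n^{1/21}$, we have $HJ\lesssim\bar n$. By (8) and (15), every initial segment of an epoch with $\lambda\ge\lambda_0$ has expected regret $\lesssim\Gamma q^2\sqrt{\bar n}$. Over the epochs begun by time $n$, these bounds sum to $\lesssim\Gamma q^2\sqrt n$.

The epochs with $\lambda<\lambda_0$ have total length at most $2\lambda_0^{2100}$. This proves the first bound. The second follows from $q\le(p+1)^{8193}$, $d\le\Lambda$ and $2\le AO\le\Lambda$. ∎

## Appendix C. Proof of Theorem 2

**Step 1: The environments.** Fix $\varepsilon\in(0,1/2]$ and angles $\alpha\in[0,2\pi)^k$. The observations are $o=\pm1$, with reward $(1+o)/2$. Each letter acts linearly on vectors $(y,x_0,\dots,x_k)\in\mathbb R^2\times\mathbb C^k$, leaving unmentioned coordinates unchanged:

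- The action *restart* sets $x_0\leftarrow y/2$ and $x_1,\dots,x_k\leftarrow0$.
- The action $(j,c)$, where $1\le j\le k$ and $c\in\{\pm1,\pm\mathrm i\}$, sets $x_j\leftarrow e^{\mathrm i\alpha_j}x_j+c\varepsilon x_{j-1}$ and then $x_{j-1}\leftarrow(1-\varepsilon)x_{j-1}$.
- The action *read*, with observation $o$, sets $y\leftarrow y+o\varepsilon\operatorname{Re}x_k$ and then $x_k\leftarrow(1-\varepsilon)x_k$.

The quantity $y-\sum_j|x_j|$ equals $y/2$ after a restart and does not decrease under other letters. So the cone $y\ge\sum_j|x_j|$ is preserved. Each vector of the cone with $y=1$ defines a process $f(w)=2^{-|w|}y(w)$, where $y(w)$ is the first coordinate after applying $w$.

These processes form $\mathcal B$, and they have rank at most $2k+2$. The initial process $f_0$ corresponds to $(1,\frac12,0,\dots,0)$, and every restart leads back to it. Let $\mathbb P_0$ denote the law under which the observations are independent fair signs.

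**Step 2: Span and mixing.** Call $r_t-\frac12$ the *excess reward*. From any $f\in\mathcal B$, the expected excess before the first restart is $\frac12\mathbb E_0\sum_{\text{reads}}\varepsilon\operatorname{Re}x_k$. This is at most $\frac12$, because $\sum_j|x_j|$ starts at most at $1$, never increases before a restart, and loses $\varepsilon|x_k|$ at each read.

The optimal excess $V_n(f_0)-n/2$ is nondecreasing in $n$, so $V_n(f)\le V_n(f_0)+\frac12$. Restarting at once gives $V_n(f)\ge V_n(f_0)-\frac12$. The sequence $\max_fV_n(f)$ is subadditive and $\min_fV_n(f)$ is superadditive. They have a common growth rate $\rho^*$, and $n\rho^*$ lies between them. So Assumption 1 holds with $\Gamma=1$.

With $\kappa=1/(2A)$, we have $\bar Qf=\kappa f_0+(1-\kappa)Q'f$, where $Q'$ is linear and maps $\mathcal B$ into itself. Hence Assumption 2 holds with $\tau=2A$.

**Step 3: The optimal gain.** Let $h=\lceil1/\varepsilon\rceil$. Knowing $\alpha$, a policy can repeat the following cycle: restart, play $h$ actions of type $j$ for each $j=1,\dots,k$ in turn, and read $h$ times.

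Choose each coefficient $c$ so that its contribution to $x_j$, at the end of the actions of type $j$, has argument in $[-\pi/4,\pi/4]$. These actions then produce $\operatorname{Re}x_j\ge|x_{j-1}|/3$, where $x_{j-1}$ is the value before them, because $(1-e^{-1})/\sqrt2\ge1/3$. The reads earn expected excess at least $3^{-k}/8$, and the cycle lasts at most $2(k+2)/\varepsilon$ steps. Hence
$$\rho^*\ge\tfrac12+a\varepsilon,\qquad a:=\frac{3^{-k}}{16(k+2)}.$$

**Step 4: Every algorithm obtains little information.** Normalize the vector so that $y=1$ at the latest restart, or at the start if there has been none. Then $y\ge\frac12$. The conditional mean $\mu_t$ of the $t$-th observation is $\varepsilon\operatorname{Re}x_k/y$ for a read and $0$ otherwise. So $|\mu_t|\le\min\{\varepsilon,2\varepsilon|x_k|\}$.

Fix the actions played before time $t$. Then $x_k$ is a sum over tuples $t_1<\dots<t_k<t_{k+1}=t$, where an action of type $j$ is played at time $t_j$ after the latest restart. Each tuple contributes a multiple of $\exp(\mathrm i\sum_j\nu_j\alpha_j)$, where $\nu_j$ counts the actions of type $j$ strictly between $t_j$ and $t_{j+1}$.

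Working backwards from $t$, the vector $\nu$ determines the tuple. The coefficients have modulus at most $\varepsilon^k/2$, and their moduli sum to at most $\frac12$. By Parseval's identity, the average of $|x_k|^2$ over uniform $\alpha$ is at most $\varepsilon^k/4$.

Under $\mathbb P_0$, the actions do not depend on $\alpha$. Choose $\varepsilon=(a^2/(8n))^{1/(k+2)}$. By Markov's inequality, on a set of $\alpha$ of probability at least $\frac12$,
$$\sum_{t\le n}\mathbb E_0\mu_t^2\le2n\varepsilon^{k+2}=a^2/4.$$
For such $\alpha$,
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\alpha)=-\tfrac12\sum_{t\le n}\mathbb E_0\log(1-\mu_t^2)\le a^2/4.$$
By Pinsker's inequality, the total variation distance is at most $a/2$. With the Cauchy–Schwarz inequality, for large $n$,
$$\mathbb E_\alpha\sum_{t\le n}|\mu_t|\le\tfrac a2\sqrt n+\tfrac a2n\varepsilon\le an\varepsilon.$$
The algorithm's expected excess reward is at most half of this. Therefore $\mathbb E_\alpha R_n\ge an\varepsilon/2=c_kn^{(k+1)/(k+2)}$.

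**Step 5: The conditioning.** The vector $v$ of $f^*$ solves $(I-(1-\kappa)Q')v=\kappa v_0$, where $v_0$ is the vector of $f_0$. The matrix $Q'$ is polynomial in $\varepsilon$, $\cos\alpha_j$ and $\sin\alpha_j$. For $\varepsilon\in[0,\frac12]$ it preserves the cone and the coordinate $y$, so its powers are bounded and the system is invertible. Thus every $f^*(w)$ is real-analytic in $(\varepsilon,\alpha)$, including at $\varepsilon=0$.

The Hankel block with $m=2k+1$ attains the rank of $f^*$. Take a largest minor of this block that is not identically zero. It equals $\varepsilon^b\psi(\alpha)+O(\varepsilon^{b+1})$ for some integer $b\ge0$ and some nonzero analytic function $\psi$.

Outside a set of $\alpha$ of probability $\frac14$, the function $|\psi|$ is bounded away from zero. The entries of the block lie in $[0,1]$, so for these $\alpha$ and small $\varepsilon$ we get $\sigma\ge c'\varepsilon^b$, with $c'$ depending only on $k$. Some $\alpha$ satisfies both this bound and that of Step 4, which proves the theorem. ∎

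## References

- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.
- M. G. Azar, A. Lazaric, E. Brunskill. Online stochastic optimization under correlated bandit feedback. *ICML*, 2014.
- K. Azizzadenesheli, A. Lazaric, A. Anandkumar. Reinforcement learning of POMDPs using spectral methods. *COLT*, 2016.
- J. Carlyle, A. Paz. Realizations by stochastic finite automata. *J. Comput. Syst. Sci.*, 1971.
- F. Chen, H. Wang, C. Xiong, S. Mei, Y. Bai. Lower bounds for learning in revealing POMDPs. *ICML*, 2023.
- E. Even-Dar, S. Kakade, Y. Mansour. Reinforcement learning in POMDPs without resets. *IJCAI*, 2005.
- D. Hsu, S. Kakade, T. Zhang. A spectral algorithm for learning hidden Markov models. *J. Comput. Syst. Sci.*, 2012.
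- S. Kimmel, G. H. Low, T. Yoder. Robust calibration of a universal single-qubit gate set via robust phase estimation. *Phys. Rev. A*, 2015.
- T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.
- M. Littman, R. Sutton, S. Singh. Predictive representations of state. *NIPS 14*, 2002.
- Q. Liu, A. Chung, C. Szepesvári, C. Jin. When is partially observable reinforcement learning not scary? *COLT*, 2022.
- A. Russo, A. M. Metelli, M. Restelli. Achieving $\tilde O(\sqrt T)$ regret in average-reward POMDPs with known observation models. *AISTATS*, 2025a.
- A. Russo, A. M. Metelli, M. Restelli. Spectral learning for infinite-horizon average-reward POMDPs. *NeurIPS*, 2025b.
- Y. Xiong, N. Chen, X. Gao, X. Zhou. Sublinear regret for learning POMDPs. *Production and Operations Management*, 2022.
- W. Zhan, M. Uehara, W. Sun, J. D. Lee. PAC reinforcement learning for predictive state representations. *ICLR*, 2023.
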